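# Approximation by negative powers of polynomials, and the attainable residual in the Blasius equation

Claude

*Autonomous unpublished manuscript*

Osborne and Watson approximated the solution of the Blasius equation using a power $P^{-r}$ of a polynomial of degree $n$. The least maximum residual on the half-line, over all $P$ and all $r>0$, is shown to lie for large $n$ between two bounds of the form $\exp(-cn^{4/5})$. For each fixed $r$ the best constant $c$ valid for all large $n$ is found, and it is shown that a suitable $r$ of order $n^{-1/5}$ increases this constant by a factor of at least $(4/3)^{4/5}$. For uniform approximation of the complementary error function, the exact constant and the asymptotically best $r$ are determined.

## 1. Introduction

For real $r>0$, let $G(n,r)$ be the set of functions $g=CP^{-r}$, where $C\ne0$ and $P$ is a real polynomial of degree at most $n$ which is positive on $[0,\infty)$. The problems

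(i) choose $g\in G(n,r)$ to minimise
$$\sup_{x\ge0}|\psi(x)-g(x)|,$$
where $\psi$ is a given function with a Gaussian tail, and

(ii) choose $g\in G(n,r)$, with $g'(0)=-1$, to minimise
$$\sup_{x\ge0}|\phi'''+\phi\phi''|,\qquad \phi(x)=x-g(0)+g(x),\tag{1.1}$$

arise in the construction of compact formulae for special functions. We denote the two infima by $E_n(r)$ and $h_n(r)$.

Hastings (1955) gave approximations of type (i) to the complementary error function, with $r=4$ and $r=16$. The function $\phi$ in (ii) is the trial solution of Mason (1965) for the Blasius problem
$$y'''+yy''=0,\qquad y(0)=y'(0)=0,\qquad y'(\infty)=1.\tag{1.2}$$
Osborne and Watson (1969) applied their minimax algorithm to it, with $n=11$, on a grid in $[0,5]$. Their residual fell by four orders of magnitude as $r$ rose from 1 to 11. We ask how far such results can be improved by any choice of coefficients and of $r$ as $n$ increases. A lower bound on the residual requires an unbounded range, since $P=1+ax$ with $a\downarrow0$ makes the residual tend to zero on every bounded set.

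Best approximation by negative powers of polynomials was studied by Williams (1972) and Dunham (1975), who treated characterisation and computation. The classical results on rates concern $r=1$. Convergence is geometric for $e^{-x}$ (Cody, Meinardus and Varga, 1969), with ratio $1/3$ (Schönhage, 1973). Meinardus, Reddy, Taylor and Varga (1972) showed that geometric convergence forces $1/\psi$ to be entire. This excludes geometric convergence for our two examples, but supplies no rate.

For (1.2), Boyd (1999) studied the complex singularities numerically and by formal expansion. Costin and Tanveer (2013) proved error bounds for one approximation of a different form. We know of no earlier rate for Hastings' or Mason's approximations.

We use the following assumptions.

A1. $\psi$ is positive and analytic at every point of $[0,\infty)$.

A2. For some $X>0$, $\log\psi$ continues analytically to the sector $\Sigma=\{|\arg(z-X)|<\pi/8\}$, and there $\log\psi(z)=-z^2/2+O(|z|)$.

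A3. $\psi$ is entire and has at least one zero. (This is assumed only in Theorem 2.2 and its corollary.)

Let $\Pi(k)$ be the convex parabolic region $|\operatorname{Im}\sqrt z|<k$, and put
$$\kappa=\sup\{k:\log\psi\text{ continues analytically to }\Pi(k)\}.$$
A1 and A2 give $\kappa>0$. We suppose that $\kappa<\infty$, as is the case under A3 and for the Blasius problem.

For $0<\rho\le\infty$, let $H(\rho)$ be the largest $t\ge0$ such that
$$t\le\frac{4\rho}3,\qquad \frac{t(2t)^{1/4}}{2(1+t/(4\rho))}\le\kappa,\tag{1.3}$$
and let $H(0)=0$. Both left-hand sides increase strictly with $t$. We have
$$H(\infty)=\tfrac12(4\kappa)^{4/5},\qquad H^*:=\max_\rho H(\rho)=(4/3)^{4/5}H(\infty),$$
and the maximum is attained only at $\rho^*=3H^*/4$.

In Section 2 we let $r_nn^{1/5}\to\rho$. Under A1 and A2 we construct approximations with error at most $\exp(-(H(\rho)-o(1))n^{4/5})$, and under A3 we show that the constant is exact.

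In Section 3 we treat the Blasius problem, where A3 fails. We obtain a lower bound $\exp(-Kn^{4/5})$ for all large $n$ and all $r$. For fixed $r$, we show that $H(\infty)$ is exactly the lower limit of $n^{-4/5}\log(1/h_n(r))$.

The exponent $4/5$ is the one suggested by balancing truncation error against approximation error, as in Boyd (1982). Our potential-theoretic tools are standard in weighted approximation (Saff and Totik, 1997), and the telescoping argument in Theorem 3.1 is Bernstein's.

## 2. The approximation problem

Assume A1 and A2. Given $t>0$, write
$$s=\frac1r,\quad M=n^{4/5},\quad T=tM,\quad L=\sqrt{2T},\quad m=\frac{sL^2}8,\quad N=\frac{2(n+m)}{\sqrt L}.$$
If $rn^{1/5}\to\rho>0$, then $m/n\to t/(4\rho)$, and the inequalities (1.3) read
$$\lim m/n\le\tfrac13,\qquad \lim T/N\le\kappa.\tag{2.1}$$
The notation $A\lesssim B$ means that $|A|\le e^{o(M)}B$ as $n\to\infty$, uniformly on the set in question. Thus powers of $n$ are $\lesssim1$. So is $e^{O(sL)}$ when $s=O(n^{1/5})$.

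To obtain estimates which are uniform for large $r$, we work with
$$v=(\psi^{-s}-1)/s,\qquad\text{for which}\quad |v|\le|\log\psi|\max(1,|\psi^{-s}|).\tag{2.2}$$

Put $z=L\sin^2(\theta/2)$, where $\theta=\sigma+i\tau$, $|\sigma|\le\pi$ and $\tau\ge0$. Then $\tau=0$ corresponds to $[0,L]$. Define
$$\Phi(z)=n\tau+2m\sinh\tau\cos\sigma-\tfrac12m\sinh2\tau\cos2\sigma,$$
$$U(z)=\tfrac12s\operatorname{Re}z^2+\Phi(z),\qquad \nu(\sigma)=n+2m\cos\sigma-m\cos2\sigma.$$
Let $\mu$ be the signed measure on $[0,L]$, of total mass $n$, which corresponds to $\nu(\sigma)\,d\sigma/\pi$ on $[0,\pi]$.

**Lemma 2.1**

(i) $U(z)=\int\log|z-x|\,d\mu(x)+\text{constant}$.

(ii) If a polynomial $p$ of degree at most $n$ satisfies $|p(x)|\le Be^{sx^2/2}$ on $[0,L]$, then $|p|\le Be^U$ everywhere.

(iii) $\Phi=\tau\nu(\sigma)+O(m\tau^3)$ for $\tau\le1$. If $m=O(n)$, then $\Phi(w^2)=N|\operatorname{Im}w|+o(M)$ for bounded $w$.

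*Proof* Since $sz^2/2=m(\frac32-2\cos\theta+\frac12\cos2\theta)$, we have
$$U=n\tau+m\left(\tfrac32-2e^{-\tau}\cos\sigma+\tfrac12e^{-2\tau}\cos2\sigma\right).\tag{2.3}$$
Part (i) follows on integrating the expansion
$$\log|\cos\theta-\cos\sigma'|=\tau-\log2-2\sum_{j\ge1}j^{-1}e^{-j\tau}\cos j\sigma\cos j\sigma'$$
against $\nu(\sigma')\,d\sigma'/\pi$.

Part (ii) is the maximum principle for $\log|p|-U$, which is subharmonic off $[0,L]$ and bounded above at infinity. Part (iii) follows by Taylor expansion, since $\theta=\pm2w/\sqrt L+O(L^{-3/2})$ when $z=w^2$. ∎

**Lemma 2.2** Let $t'>t>0$. Suppose that, for infinitely many $n$, there are $r=r_n>0$ and $g\in G(n,r)$ with
$$|g-\psi|\le e^{-t'M}\quad\text{on }[0,n].\tag{2.4}$$
For large $n$ we may write $g=P^{-r}$. Put
$$q=(P-1)/s,\qquad W=q'+P\psi'/\psi.$$
Then, along these $n$,

(i) $\limsup m/n\le1/3$, and in particular $s=O(n^{1/5})$;

(ii) $q(w^2)$ and $q'(w^2)$ are $\lesssim e^{N|\operatorname{Im}w|}$ for bounded $w$;

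(iii) $q-v$ and $W$ are $\lesssim e^{-T}$ on bounded parts of $[0,\infty)$.

*Proof* Fix $\eta>0$ with $(1+\eta)^2t<t'$. On $[0,(1+\eta)L]$ we have $\frac12\le g/\psi\le2$, and so $\log P=s(x^2/2+O(L))$. Lemma 2.1(ii) gives $\log|P|\le U+O(sL)$ everywhere.

At $x=(1+\eta)L$ we have $\sigma=\pi$, while $\tau>0$ depends only on $\eta$, and $\Phi\le(n-3m)\tau$. Comparison of the two estimates for $\log P$ at this point gives
$$(3m-n)\tau\le O(sL)=o(m).$$
This proves (i).

On $[0,L]$ we now have $|q|\le|\log g|\max(1,P)\lesssim e^{sx^2/2}$. The bound for $q$ in (ii) follows from Lemma 2.1. Cauchy's estimate on discs of radius $n^{-2}$ gives the same bound for each fixed derivative of $q$.

On a bounded real interval, the mean value theorem gives
$$|q-v|\le|g-\psi|(\psi/2)^{-s-1}\lesssim e^{-T}.$$
Each fixed derivative of $f=q-v$ is $\lesssim1$ there. The interpolation inequality
$$\|f'\|\le K_j\left(\|f\|+\|f\|^{1-1/j}\|f^{(j)}\|^{1/j}\right),$$
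with $j$ arbitrarily large, gives $f'\lesssim e^{-T}$. Finally $W=f'+sf\psi'/\psi$, which proves (iii). ∎

**Lemma 2.3** Let $F_n$ be entire functions, with $F_n(w)\lesssim e^{N|\operatorname{Im}w|}$ on bounded sets and $F_n\lesssim e^{-T}$ on bounded real intervals. Then $F_n(w)\lesssim e^{-T+N|\operatorname{Im}w|}$ on bounded sets.

*Proof* Apply the two-constants theorem to $F_n(w)e^{iNw}$ in an upper half-disc centred at 0. As the radius increases, the harmonic measure of the diameter tends to 1, uniformly on bounded sets. The lower half-plane is treated in the same way. ∎

**Lemma 2.4** In the setting of Lemma 2.2, let $\log\psi$ be continued analytically along a fixed piecewise smooth path from 0. If $W\lesssim e^{-cM}$ along the path for some $c>0$, then $rP'/P\to-\psi'/\psi$ uniformly along it.

*Proof* We have $\psi^{\pm s}\lesssim1$ on the path, and $(\psi^sP)'=s\psi^sW$. Also $\psi^sP=(\psi/g)^s\to1$ at the origin. Hence $\psi^sP\to1$ along the path, so that $1/P\lesssim1$. The result follows from $rP'/P+\psi'/\psi=W/P$. ∎

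**Theorem 2.1** Assume A1 and A2. Let $r_nn^{1/5}\to\rho\in(0,\infty]$, and let $0<t<H(\rho)$. For all large $n$ there is $g\in G(n,r_n)$ such that
$$(1+x)^j|g^{(j)}(x)-\psi^{(j)}(x)|\le e^{-tM},\qquad x\ge0,\quad j=0,1,2,3.$$

*Proof* Since $t$ can be increased slightly, it is enough to obtain a bound $\lesssim e^{-T}$. We may suppose $n$ even, lowering the degree by one if necessary. Both inequalities (2.1) are strict. Hence there are constants $0<k<\kappa$ and $0<\eta<1$ such that, for large $n$,
$$kN\ge T,\qquad \nu\ge n-3m\ge\eta n.$$

We shall interpolate $v$ at the zeros of a positive polynomial $\omega$, and then add a multiple of $\omega$ to control the tail.

(1) *The nodes.* Divide $[0,L]$ into $n/2$ intervals of $\mu$-mass 2, and choose a point $\xi$ in each. Let
$$\omega(z)=c_n\prod_\xi\big((z-\xi)^2+\delta^2\big),\qquad \delta=n^{-2}.$$
If $|\zeta|\le3L$ and $\zeta$ is at distance at least $\delta$ from $[0,L]$, then $\log|\zeta-x|$ has total variation $O(\log n)$ on $[0,L]$. Consequently
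$$\sum_\xi\log|\zeta-\xi|=\tfrac12\int\log|\zeta-x|\,d\mu(x)+O(\log n).$$
By (2.3), $U/n$ is locally Hölder continuous in $z/L$ with exponent $\frac12$, uniformly in $n$. Thus $U(z\pm i\delta)=U(z)+O(1)$. Taking $\zeta=z\pm i\delta$, and choosing $c_n>0$ suitably, we obtain
$$\log|\omega(z)|=U(z)+O(\log n).\tag{2.5}$$
This holds for $|z|\le2L$, provided $z$ is real or is at distance at least $2\delta$ from $[0,L]$.

(2) *The contours.* Put $\tau_0=2k/\sqrt L$ and $A=2/\eta$. For $l=1,2$, let $\Gamma_l$ be the closed contour given by
$$\tau=\tau_0\quad(|\sigma|\le\pi/2),\qquad \tau=lA\tau_0\quad(|\sigma|\ge\pi/2),$$
with joining arcs on $\sigma=\pm\pi/2$. Since $\nu\ge n+m$ for $|\sigma|\le\pi/2$, and $A\nu\ge n+m$ everywhere, Lemma 2.1(iii) gives $\Phi\ge kN-o(M)$ on both contours.

Points with $\tau\le\tau_0$ have $|\operatorname{Im}\sqrt z|\le k+o(1)$. The other points on or inside the contours have $\operatorname{Re}z\ge L/2$ and $\operatorname{Im}z=O(\sqrt L)$. All therefore lie in $\Pi(k')\cup\Sigma$, for a fixed $k'\in(k,\kappa)$.

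In this region $\log\psi$ is analytic and equals $-z^2/2+O(1+|z|)$, and $\operatorname{Re}z^2$ is bounded below. By (2.2) and (2.5),
$$v/\omega\lesssim e^{-\Phi}\lesssim e^{-T}\quad\text{on }\Gamma_1\cup\Gamma_2.\tag{2.6}$$

The rightmost point of $\Gamma_l$ is $x_l=L+l^2A^2k^2+o(1)$. Put $x_0=L+2A^2k^2$. Then $[0,x_0]$ is inside $\Gamma_2$ and $[x_0,\infty)$ is outside $\Gamma_1$, in each case at a distance bounded away from zero. Both contours enclose the zeros of $\omega$.

(3) *The polynomial.* Let $p$ be the real polynomial of degree less than $n$ which interpolates $v$ at the zeros of $\omega$, and put
$$J_l(x)=\frac1{2\pi i}\oint_{\Gamma_l}\frac{v(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-x)}.$$
By residues, $p=v-\omega J_2$ on $[0,x_0]$, and $p=-\omega J_1$ on $[x_0,\infty)$. By (2.6) we can choose a positive number $\Lambda\lesssim e^{-T}$ such that
$$\Lambda\ge2\max_{\Gamma_1}|v/\omega|,\qquad \Lambda\ge2(1+x)^j|J_l^{(j)}(x)|\quad(0\le j\le3),$$
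each $J_l$ being taken on its own range.

Set $q=p+\Lambda\omega$ and $P=1+sq$. With $R=\omega(\Lambda-J_l)$ on the respective ranges,
$$P=\psi^{-s}+sR\ \text{ on }[0,x_0],\qquad P=1+sR\ \text{ on }[x_0,\infty).$$
Here $\frac12\Lambda\omega\le R\le\frac32\Lambda\omega$. Thus $P>0$, and $g=P^{-r}$ belongs to $G(n,r)$. Every zero of $\omega$ is at distance at least $\max(\delta,x-L)$ from $x$, and it follows that $(1+x)^jR^{(j)}\lesssim R$ for $j\le3$.

(4) *The error.* Suppose that $b>0$ satisfies $(1+x)^jb^{(j)}\lesssim b$ for $j\le3$, and put $V=r\log(1+sb)$. Since $sb/(1+sb)\le\min\{1,\log(1+sb)\}$, differentiation gives $(1+x)^jV^{(j)}\lesssim V$. Hence
$$(1+x)^j(e^{-V})^{(j)}\lesssim(V+V^3)e^{-V},\qquad j=1,2,3.\tag{2.7}$$

On $[0,x_0]$ we have $g=\psi e^{-V}$, with $b=R\psi^s$. For $x\le L$, (2.5) gives $0<V\le b\lesssim e^{-T}$, and the required bounds follow from (2.7).

For $x\ge L$, A2 and Cauchy's estimate give $(1+x)^j\psi^{(j)}\lesssim e^{-T}$. Since the right-hand side of (2.7) is bounded, this deals with $[L,x_0]$.

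On $[x_0,\infty)$ we have $g=e^{-V}$, with $b=R$. As $\omega$ increases beyond $L$,
$$R\ge\tfrac12\Lambda\omega(x_1)\ge v(x_1).$$
Therefore $V\ge-\log\psi(x_1)=T+O(L)$, and (2.7) again gives the required bounds. ∎

**Theorem 2.2** Assume A1, A2 and A3. If $r_nn^{1/5}\to\rho\in[0,\infty]$, then
$$\lim_{n\to\infty}n^{-4/5}\log\frac1{E_n(r_n)}=H(\rho).$$

*Proof* The lower limit is at least $H(\rho)$, by Theorem 2.1 if $\rho>0$ and trivially if $\rho=0$.

If the upper limit exceeds $H(\rho)$, then (2.4) holds for infinitely many $n$, with $t'>t>H(\rho)$. By Lemma 2.2(i), $\rho>0$ and the first inequality of (2.1) holds. The second must therefore fail, and we can choose $k$ with $\kappa<k<\lim T/N$.

The function $\psi W=\psi q'+\psi'P$ is entire. Apply Lemmas 2.2 and 2.3 to $(\psi W)(w^2)$. They show that $\psi W\lesssim e^{-cM}$ on compact subsets of $\Pi(k)$, for some $c>0$.

Since $k>\kappa$, the region $\Pi(k)$ contains a zero of $\psi$. Take a path in $\Pi(k)$ which avoids the zeros, runs from 0 to a small circle about this zero, and then describes the circle. By Lemma 2.4,
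$$\frac r{2\pi i}\oint\frac{P'}P\,dz\longrightarrow-\frac1{2\pi i}\oint\frac{\psi'}\psi\,dz\le-1.$$
The left-hand side is $r$ times the number of zeros of $P$ inside the circle, so this is impossible. ∎

**Corollary** Under A1, A2 and A3,
$$\inf_{r>0}E_n(r)=\exp\big(-(H^*+o(1))n^{4/5}\big).$$
A sequence $r_n$ attains this rate if and only if $r_n\sim\rho^*n^{-1/5}$.

*Proof* Apply the theorem along subsequences on which $r_nn^{1/5}$ converges in $[0,\infty]$. ∎

**Remark** The function $\psi(x)=\operatorname{erfc}(x/\sqrt2)$ satisfies all three assumptions, and a change of scale in $x$ does not alter $E_n(r)$. The tabulated zeros of erfc, of which the first are $-1.3548\pm1.9915i$, give $\kappa\approx1.63$, $H(\infty)\approx2.24$, $H^*\approx2.82$ and $\rho^*\approx2.12$.

## 3. Application to the Blasius equation

Problem (1.2) has a unique solution $y$, and $\alpha=y''(0)>0$ (Weyl, 1942). Then $y''=\alpha\exp(-\int_0^xy)$ is positive, with Gaussian decay. We take
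$$\psi(x)=\int_0^\infty\xi\,y''(x+\xi)\,d\xi=y(x)-x+\beta,\qquad\beta=\psi(0).\tag{3.1}$$

We need one further known result (Coppel, 1960; see also Blanc and Contat, 2025, Theorem 1 with $d=2$). On the negative axis $y$ is positive, and it exists as far as a finite point $-S$. Moreover
$$y^{(j)}(x)\sim\frac{d^j}{dx^j}\frac3{x+S}\quad\text{as }x\downarrow-S,\qquad j=0,1,2.\tag{3.2}$$

**Lemma 3.1**

(i) The function (3.1) satisfies A1 and A2, and $0<\kappa\le\frac12\sqrt S$.

(ii) No continuation of $\psi$ has the form $(z-z_0)^{-p}b(z)$, where $p>0$ and $b$ is analytic and nonzero at $z_0$.

(iii) There is a path from 0, along which $\log\psi$ continues analytically, which visits some point twice with different values of $\psi'/\psi$.

*Proof* (i) A1 is clear. Choose $X$ so that $y(X)\ge2$ and $|y'(X)-1|+y''(X)<0.1$. Consider a ray $z=X+\xi e^{i\vartheta}$ with $|\vartheta|\le\pi/8$. As long as $|y'-1|\le0.1$ on the ray,
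$$\operatorname{Re}(e^{i\vartheta}y)\ge2\cos\vartheta+\xi(\cos2\vartheta-0.1)\ge1.$$
Hence $|y''|\le y''(X)e^{-\xi}$, which keeps $|y'-1|$ strictly below $0.1$.

Thus $y$ and (3.1) extend to the sector, where $y=z+O(1)$ and $\log y''=-z^2/2+O(|z|)$. Also
$$\frac{\psi(z)}{y''(z)}=\int_0^\infty\xi\exp\big(-z\xi-\tfrac12\xi^2+O(\xi)\big)\,d\xi\sim z^{-2}.$$
This gives A2, after increasing $X$.

The Maclaurin series of $y$ is $z^2$ times a series in $z^3$. By (3.2), continuation along the ray $\arg z=\pi/3$ therefore meets a singularity at $Se^{i\pi/3}$. At this point $\operatorname{Im}\sqrt z=\frac12\sqrt S$.

(ii) Put $\zeta=z-z_0$. The leading terms of $y'''$ and $yy''$ would be
$$-p(p+1)(p+2)b(z_0)\zeta^{-p-3}\quad\text{and}\quad p(p+1)b(z_0)^2\zeta^{-2p-2}.$$
Hence $p=1$ and $b(z_0)=3$. If $c\zeta^j$, $j\ge0$, were the next nonzero Laurent term of $y$, the equation would give $(j^3-j+6)c=0$, which is impossible. So $y=3/\zeta$ identically, contrary to $y(0)=0$.

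(iii) We have $\psi>0$ on $(-S,0]$. The functions $\lambda y(-S+\lambda\zeta)$ solve the Blasius equation in $\zeta$. By (3.2), their initial data at $\zeta=1$ tend, as $\lambda\downarrow0$, to those of the solution $3/\zeta$.

By continuous dependence, $y$ can be continued once round every sufficiently small circle centred at $-S$, and $(z+S)\psi\to3$ uniformly as the radius tends to zero. In particular $\psi$ does not vanish on these circles.

If $\psi'/\psi$ returned to its initial value on every small circle, then $\psi$ would return multiplied by a constant. The limit just found makes this constant 1. Then $\psi$ would have a simple pole at $-S$, contrary to (ii). ∎

We next show that a small residual forces a small error, uniformly in $r$. Below, $K$ and $c$ denote positive constants independent of $n$, $r$ and $g$.

**Lemma 3.2** Let $g\in G(n,r)$, let $I\subset[0,\infty)$ be a closed interval of length $\ell$, and let $B=\max_I|g'|$.

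(i) If $|g'|\ge B/3>0$ on $I$, then $(1+s)|g'/g|\le12n^4/\ell$ on $I$.

(ii) If $(1+s)|g'/g|\le1/\ell$ on $I$, then $|g^{(j+1)}|\le KB(n^2/\ell)^j$, $j=0,1,2$, at all $x\ge0$ within $c\ell/n^2$ of $I$.

(iii) Under the hypothesis of (i), $|g^{(j+1)}|\le KB(n^6/\ell)^j$, $j=0,1,2$, at all $x\ge0$ within $c\ell/n^6$ of $I$.

*Proof* (i) Let $x_0$ be the point of $I$ at which $|g|$ is least, and hence $P$ greatest. Put $Q=B\ell/|g(x_0)|$. Then $|g|\le(1+Q)|g(x_0)|$ on $I$, so the oscillation of $P$ on $I$ is at most $P(x_0)\min\{1,s\log(1+Q)\}$. Markov's inequality gives
$$sQ/3\le\ell\,|P'(x_0)|/P(x_0)\le n^2\min\{1,s\log(1+Q)\}.$$
Thus $sQ\le3n^2$. Since $\log(1+Q)\le\sqrt Q$, we also have $Q\le9n^4$. Finally $|g'/g|\le Q/\ell$ on $I$.

(ii) Both $\log P$ and $\log|g|$ vary by at most 1 on $I$. Normalise $P(x_0)=1$ at a point of $I$, and put $b=B/|g(x_0)|$. Then $(1+s)b\le e/\ell$, and $|P'|\le e^2sb$ on $I$. The inequalities of Markov and Chebyshev give
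$$|P^{(j+1)}|\le Ksb(n^2/\ell)^j,\qquad j=0,1,2,$$
within $\ell/n^2$ of $I$.

If $c$ is small, it follows that $\log P$ changes by at most $s/(1+s)$ over a further distance $c\ell/n^2$ from either end of $I$. Hence $P$ and $g/g(x_0)$ lie between absolute positive constants on the enlarged interval. The bounds now follow by differentiating $g'=-rgP'/P$ twice, using $(1+s)b\le e/\ell$.

(iii) Apply (ii) to the subintervals of $I$ of length $\ell/(12n^4)$. ∎

**Lemma 3.3** Fix $t>0$ and put $\varepsilon=e^{-tM}$. For all large $n$, and all $r>0$, every trial solution (1.1) with $|\phi'''+\phi\phi''|\le\varepsilon$ on $[0,\infty)$ satisfies
$$|g-\psi|\le n^{171}\varepsilon\quad\text{on }[0,n].$$

*Proof* Note that $\phi(0)=\phi'(0)=0$ and $\phi'(\infty)=1$.

(1) *The number $a=\phi''(0)$ is not too small.* Let $x_1$ be the first point at which $|\phi'|=\frac12$. Lemma 3.2(iii) applies on $[0,x_1]$, since $g'=\phi'-1$. If $x_1\ge n^7$, we obtain on this interval
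$$|\phi''|\le Kn^6/x_1,\qquad|\phi\phi''|\le\varepsilon+|\phi'''|\le Kn^{-2},\qquad|\phi|\le x_1.$$

Consider the interval from the last point before $x_1$ at which $|\phi'|=\frac14$ up to $x_1$. On it $\phi$ is monotone, and
$$\int\phi''\,d\phi=\tfrac12\left(\tfrac14-\tfrac1{16}\right)=\tfrac3{32}.$$
Splitting the integral at $|\phi|=x_1/n^7$ bounds it by $K/n+Kn^{-2}\log n$. This is a contradiction, so $x_1<n^7$.

Suppose now that $|a|<n^{-22}$. As long as $x\le n^7$ and $|\phi''|\le n^{-21}$, we have $\int_0^x|\phi|\le1$. The residual bound then gives
$$|\phi''|\le e(|a|+n^7\varepsilon)<n^{-21}.$$
Thus $|\phi'|\le n^{-14}$ throughout $[0,n^7]$, which is false. Hence $|a|\ge n^{-22}$.

(2) *Comparison with a scaled solution.* Put $\lambda=(|a|/\alpha)^{1/3}\ge n^{-8}$ and $\chi(x)=\phi(x/\lambda)/\lambda$. Then $\chi''(0)=\pm\alpha$, and the residual of $\chi$ is at most $\varepsilon_1=n^{32}\varepsilon$.

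Suppose $a<0$. By continuous dependence, $\chi,\chi',\chi''$ are negative and bounded away from zero at a small fixed positive point. There $\chi'''\le\varepsilon_1-\chi\chi''<0$. This inequality persists, since $\chi\chi''$ increases while it holds. That contradicts $\phi'(\infty)=1$, and so $a>0$.

The difference $d=\chi-y$ has zero initial data, and
$$|d'''+\chi d''|\le\varepsilon_1+|d|y''.$$
As long as $x\le n^{40}$ and $|d|\le n^{-40}$, we have $\chi\ge-n^{-40}$, and hence
$$|d''(x)|\le e\Big(\varepsilon_1x+\int_0^x|d|y''\Big),\qquad|d(x)|\le x^2\max_{[0,x]}|d''|.$$
Since $\int_0^\infty x^2y''\,dx<\infty$, Gronwall's inequality gives $|d''(x)|\le K\varepsilon_1x$. The provisional bound on $d$ is therefore never reached, and
$$|d'|\le\varepsilon_2:=n^{160}\varepsilon\quad\text{on }[0,n^{40}].\tag{3.3}$$

(3) *The scale is correct.* On $I=[n/\lambda,n^{40}/\lambda]$, (3.3) gives
$$|g'-(\lambda^2-1)|\le2\lambda^2\varepsilon_2.$$
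If $|1-\lambda^{-2}|>4\varepsilon_2$, then Lemma 3.2(iii) applies to $I$, and its conclusion holds at the origin. Thus
$$\alpha\lambda^3=g''(0)\le K|\lambda^2-1|\lambda n^{-34}.$$
This gives $\alpha\le Kn^{-18}$, which is false. Hence $|1-\lambda^{-2}|\le4\varepsilon_2$. Writing $\Delta=g(0)-\beta$, and using (3.3) and the boundedness of $xy''$, we obtain
$$|g'-\psi'|\le K\varepsilon_2,\qquad|g-\psi-\Delta|\le Kn^5\varepsilon_2\quad\text{on }[0,n^5].\tag{3.4}$$

(4) *The constant is correct.* Lemma 3.2(i), on a short fixed interval starting at 0, gives $1+s\le Kn^4(\beta+|\Delta|)$.

Suppose that $|\Delta|\ge n^{10}\varepsilon_2$. On $[n,n^5]$ we then have $|g|\ge|\Delta|/2$ and $|g'|\le K\varepsilon_2$, so that $(1+s)|g'/g|\le Kn^{-6}$. Lemma 3.2(ii) now gives $|g'(0)|\le K\varepsilon_2$, whereas $g'(0)=-1$.

Hence $|\Delta|<n^{10}\varepsilon_2$, and the result follows from (3.4). ∎

**Theorem 3.1** Let $\kappa$ and $H$ be those of the function (3.1).

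(i) There is a constant $K$ such that, for all large $n$,
$$h_n(r)\ge\exp(-Kn^{4/5})\quad\text{for every }r>0.$$

(ii) If $r_nn^{1/5}\to\rho\in(0,\infty]$, then
$$\liminf_{n\to\infty}n^{-4/5}\log\frac1{h_n(r_n)}\ge H(\rho).$$

(iii) For each fixed $r>0$,
$$\liminf_{n\to\infty}n^{-4/5}\log\frac1{h_n(r)}=\tfrac12(4\kappa)^{4/5}.$$

The same three statements hold with $E_n$ in place of $h_n$.

*Proof* (i) By Lemma 3.3, it suffices to show that (2.4) cannot hold for infinitely many $n$ when $t$ is sufficiently large, whatever the $r_n$. Suppose that it does. Lemma 2.2(i) gives $N\le3(2t)^{-1/4}M$ for large $n$.

Cover the path of Lemma 3.1(iii) by a fixed chain of discs, the first centred at 0, on whose closures the successive branches of $\log\psi$ are analytic. By Lemma 2.2, $W\lesssim e^{BN}$ on these discs, where $B$ is the greatest value of $|\operatorname{Im}\sqrt z|$ on them. Also $W\lesssim e^{-T}$ on a real segment in the first disc. Repeated use of the two-constants theorem gives
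$$W\lesssim\exp(-\vartheta T+BN)$$
along the path, where $\vartheta>0$ depends only on the path and the discs.

If $\vartheta t>3B(2t)^{-1/4}$, Lemma 2.4 applies. Then $-\psi'/\psi$ is the limit along the path of the single-valued functions $rP'/P$. This contradicts Lemma 3.1(iii).

(ii) For $E_n$ this is Theorem 2.1. For $h_n$, take the function $g$ of that theorem and divide it by $-g'(0)=1+O(e^{-T})$. The resulting trial solution has residual
$$(\phi-y)'''+\phi(\phi-y)''+(\phi-y)y''.$$
Since $\phi=O(1+x)$, this is $O(e^{-T})$ uniformly on $[0,\infty)$.

(iii) By (ii), the lower limit is at least $H(\infty)$. Suppose it is greater. By Lemma 3.3, (2.4) then holds for *all* large $n$, with $t'>t>H(\infty)$. Choose $k$ with $\kappa<k<\lim T/N$.

Let $q_n$ be the polynomials of Lemma 2.2. Since $r$ is fixed, they all approximate the same function $v$. Lemma 2.3 therefore applies to $(q_{n+1}-q_n)(w^2)$, and shows that $\sum(q_{n+1}-q_n)$ converges uniformly on compact subsets of $\Pi(k)$. Hence $\psi^{-s}$ extends analytically to $\Pi(k)$.

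A zero of this extension would give a continuation of $\psi$ of the form excluded by Lemma 3.1(ii). So the extension has no zeros, and $\log\psi$ is analytic in $\Pi(k)$. This contradicts $k>\kappa$. ∎

**Corollary** For every fixed $r>0$,
$$\limsup_{n\to\infty}\frac{\log h_n(\rho^*n^{-1/5})}{\log h_n(r)}\ge(4/3)^{4/5}=1.258\ldots$$

**Remark** The computed value $S\approx4.0235$ (Boyd, 1999, rescaled to (1.2)), together with Lemma 3.1(i), bounds the constant in Theorem 3.1(iii) by about $1.52$.

## 4. Conclusion

On the half-line, the best number of decimal places obtainable from Mason's trial solution is of exact order $n^{4/5}$, whether the residual or the error is measured. No choice of algorithm or of exponent changes this order.

The benefit of a large $r$ which Osborne and Watson observed at $n=11$ does not appear in the leading constant. Every fixed $r$ has the same lower limit, and a larger constant is obtained by letting $r$ tend to zero like $\rho^*n^{-1/5}$. These statements are asymptotic, and do not identify the best exponent at small degrees.

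For entire functions satisfying A1–A3, the leading term is completely determined. For the Blasius function we have not proved that the lower limit in Theorem 3.1(iii) is a limit, or that $H^*$ is the best constant when $r$ varies with $n$. Both questions appear to require more knowledge of the singularities on the boundary of $\Pi(\kappa)$.
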